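\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\leak}[1]{\varepsilon^{\mathrm{MI}}_{#1}}
\newcommand{\Hf}{\mathsf{H}}
\newcommand{\If}{\mathsf{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\Col}{\mathrm{Col}}
\allowdisplaybreaks

\title{Weak Private Information Retrieval on Every Simple Graph: Rate versus Mutual Information Leakage up to Constant Factors}
\author{Claude}
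\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In graph-based storage, the servers are the vertices of a simple graph, and each file is an edge stored at its two endpoints. Weak private information retrieval reduces the download by letting each server learn a limited amount about the requested index. We determine this tradeoff under mutual information leakage, up to universal constant factors in download and leakage, for single-round protocols with non-colluding servers. The result covers every graph, every request distribution of full support, and every vector $\beps$ of per-server leakage budgets. We give an explicit convex program, of value $\Gamma(\beps)$, such that the optimal normalized download lies between $\Gamma(\beps)/112$ and $1+20\,\Gamma(\beps/3)$. The lower bound allows nonlinear answers and any subpacketization. The upper bound is achieved with one-bit files and XOR answers. The factor $3$ in the upper bound cannot be reduced. To show this, we prove that on the complete graph with $N$ servers, uniform requests and download $2\le D=o(N)$, the least per-server leakage is $(1+o(1))N^{-1}\min\{\log(N^2/D),\,3\log(N/D)\}$.
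\end{abstract}

\section{Introduction}
Private information retrieval (PIR) lets a client obtain a file from several servers without telling any one of them which file it wants \cite{chor}. The \textit{rate} of a protocol is the file size divided by the expected download. Sun and Jafar found the best rate when every server holds every file \cite{sunjafar}.

Raviv, Tamo and Yaakobi \cite{raviv} introduced PIR for graph-based storage (G-PIR), in which a file is held only by the endpoints of an edge. Here the best rate depends strongly on the graph. It is of order $N^{-1/2}$ for a star on $N$ vertices and of order $N^{-1}$ for the complete graph $K_N$ \cite{sadeh}. Sharper bounds for several families appear in \cite{kong,ge}, and schemes with minimal subpacketization appear in \cite{ge,shanbhag}.

Weak PIR (WPIR) accepts some leakage in return for a higher rate. It has been studied extensively for fully replicated storage \cite{toledo,lin}, also with unequally trusted servers \cite{zhao}. Vidya, Anand and Krishnan \cite{vidya} brought the problem to graphs (G-WPIR). They biased the coins in the scheme of \cite{shanbhag}, computed the resulting rate, mutual information (MI) leakage and maximal leakage, and asked for converses and better schemes. Seshadri and Krishnan \cite{seshadri} have since given a converse under a bound on the likelihood ratios of the queries. Small MI leakage does not imply such a bound, so their converse does not apply to it. Another relaxation requires privacy only from the servers that store the requested file \cite{meel}. To our knowledge, no converse for positive MI leakage on general graphs has been published.

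This work determines, up to universal constants, the optimal tradeoff between rate and MI leakage on every simple graph. The contributions are the following.
\begin{itemize}
\item Section~\ref{sec:model} defines a convex program with one variable per server and one per file. Theorems~\ref{thm:ach} and~\ref{thm:conv} show that it gives the optimal download, up to a constant factor in the download and a factor $3$ in the leakage. The budgets may differ between servers, and any of them may be zero.
\item Section~\ref{sec:scheme} presents the scheme. In each retrieval, all servers but one receive a query whose law does not depend on the request. The client chooses which endpoint of the requested edge is the exception.
\item Section~\ref{sec:proofs} completes both proofs. The main difficulty in the converse is that a protocol may shift leakage onto trusted servers that do not store the requested file. We show that this gains no more than the constants above.
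\item Section~\ref{sec:special} treats regular, complete and complete bipartite graphs with uniform requests. For $K_N$ and $2\le D=o(N)$ we find the least leakage with its exact leading constant. For example, at leakage $(\log N)/N$ the optimal download is $N^{2/3+o(1)}$, while the protocols of \cite{vidya} need $\Omega(N)$.
\end{itemize}
Section~\ref{sec:conclusion} lists the questions that remain open.

\textit{Notation}: Logarithms are natural, leakage is measured in nats, and $\log^+a=\max\{0,\log a\}$. We write $[n]=\{1,\dots,n\}$, $X_S=(X_i)_{i\in S}$, and $\KL(\cdot\|\cdot)$ for relative entropy. A $\Bern(p)$ variable equals $1$ with probability $p$. The edge joining $u$ and $v$ is $uv$, and $\Nb(v)$ is the set of neighbors of $v$.

\section{System Model and Main Results}
\label{sec:model}
\subsection{System Model}
\subsubsection{Storage Model}
Let $\G=(\V,\Ed)$ be a simple graph with $N$ vertices, $K$ edges and no isolated vertex. Each edge $uv$ carries a file $W_{uv}$, held by servers $u$ and $v$. The files are independent, and each consists of $L$ uniform bits. The number $L$ is the \emph{subpacketization}. The symbols $\Hf$ and $\If$ denote entropy and mutual information measured in files, that is, divided by $L\log2$.

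\subsubsection{PIR Protocol}
The requested index $\theta\in\Ed$ has a distribution $\pi$ with $\pi_k>0$ for all $k\in\Ed$. In a single round, the client sends each server $v$ a query $Q_v$ from a finite set. The pair $(\theta,Q_\V)$ is independent of the files. The answer $A_v$ is an arbitrary function of $Q_v$ and the files at $v$. We require\footnote{In \cite{vidya} the conditioning omits $\theta$. This makes no difference: the client can append additive secret shares of $\theta$ to two of the queries without changing any leakage.}
\begin{equation}
H(W_\theta\mid\theta,Q_\V,A_\V)=0 .
\end{equation}
The normalized download is $D=\sum_v\Hf(A_v\mid Q_v)\ge1$, and the rate is $1/D$. The protocols of \cite{vidya} belong to the special case of uniform $\pi$, $L=1$, and at most one XOR per server. Our scheme also has $L=1$, but may request several XORs from a server.

\subsection{Weak Privacy}
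\begin{definition}[MI Leakage and Optimal Download]
The leakage at server $v$ is $\leak v=I(\theta;Q_v,A_v)=I(\theta;Q_v)$. For $\beps\in[0,\infty)^\V$, let $D^*(\beps)$ be the infimum of $D$ over all $L$ and all protocols with $\leak v\le\eps_v$ for every $v$.
\end{definition}
Thus $1/D^*(\beps)$ is the G-WPIR capacity, and $\beps=\mathbf0$ is strict privacy. A scalar $\eps$ in place of $\beps$ means that all budgets equal $\eps$. This is the $\eps$-MI-privacy of \cite{vidya}.

\subsection{Main Results}
\subsubsection{Preliminaries}
Give each server a \emph{load} $x_v\ge0$, and split each edge $uv$ into two \emph{shares} $\alpha_{vu},\alpha_{uv}\ge0$ with $\alpha_{vu}+\alpha_{uv}=1$. Informally, $x_v$ is the download from $v$, and $\alpha_{vu}$ is the fraction of the requests for $W_{uv}$ that are charged to $v$. Put
\begin{equation}
m_{vu}(x)=\min\{x_v,\sqrt{x_ux_v}\},\qquad \psi(\alpha,m)=\alpha\log^+\frac{\alpha}{m},
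\end{equation}
where $\psi(0,m)=0$, and $\psi(\alpha,0)=\infty$ for $\alpha>0$. Define
\begin{align}
c_v(x,\alpha)&=\sum_{u\in\Nb(v)}\pi_{uv}\,\psi\big(\alpha_{vu},m_{vu}(x)\big),\\
\Gamma(\beps)&=\min_{x,\alpha}\Big\{\sum_{v}x_v\;:\;c_v(x,\alpha)\le\eps_v\text{ for all }v\in\V\Big\}.
\label{eq:program}
\end{align}
The function $\psi$ is jointly convex, lower semicontinuous and nonincreasing in $m$, and $m_{vu}$ is concave and continuous. Hence each $c_v$ is convex and lower semicontinuous, and \eqref{eq:program} is a convex program. Setting all variables to $1/2$ is feasible, so the minimum is attained. All loads of a feasible point are positive.

\subsubsection{Leakage-Rate Tradeoffs}
The following theorems hold for every $\G$ and $\pi$ as above and every $\beps\in[0,\infty)^\V$.

\begin{theorem}[Achievability]
\label{thm:ach}
There is a protocol with $L=1$ and XOR answers such that $\leak v\le3\eps_v$ for all $v$, and the expected number of downloaded bits is at most $1+20\,\Gamma(\beps)$ for every requested file.
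\end{theorem}

\begin{theorem}[Converse]
\label{thm:conv}
Every protocol with $\leak v\le\eps_v$ for all $v$, linear or not and of any subpacketization, has $D\ge\Gamma(\beps)/112$.
\end{theorem}

Together they give
\begin{equation}
\max\Big\{1,\frac{\Gamma(\beps)}{112}\Big\}\;\le\;D^*(\beps)\;\le\;1+20\,\Gamma(\beps/3).
\label{eq:main}
\end{equation}
In particular, any protocol can be replaced by a one-bit XOR protocol whose download is larger by at most a universal factor and whose leakage at each server is at most three times as large. Servers that learned nothing still learn nothing. We have not optimized the constants $112$ and $20$. The scalings of $\beps$ on both sides of \eqref{eq:main} are best possible (Corollary~\ref{cor:sharp}).

For the total leakage, the program gives bounds in closed form.

\begin{corollary}[Total Leakage]
\label{cor:total}
Let $\mu_v=\frac12\sum_{u\in\Nb(v)}\pi_{uv}$ be the law of a random endpoint of the requested edge. Every protocol satisfies $\sum_v\leak v\ge H(\mu)-\log(224D)$. For $0<X\le\min_{uv\in\Ed}(\mu_u\mu_v)^{-1/2}$, some protocol has $D\le1+20X$ and $\sum_v\leak v\le3(H(\mu)-\log X)$.
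\end{corollary}

\section{A Pivot Scheme for General Graphs}
\label{sec:scheme}
The scheme builds on two known ideas. As in \cite{raviv,shanbhag,vidya}, each unwanted file gets the same coefficient at its two servers and cancels in a sum of answers; we generate these coefficients from biased vertex coins, as \cite{vidya} does. As in the star schemes of \cite{sadeh,shanbhag}, one useful combination is hidden among several.

Our coefficient for a file is the product of the coins at its endpoints, so a server whose coin is $0$ is not needed, whatever its degree. One endpoint of the requested edge, called the \emph{pivot}, must take part every time. To conceal this from the other servers, the pivot's coin is tossed afresh for each of its neighbors.

\subsection{Parameters and Idle Queries}
The scheme has a parameter $z_v>0$ for each server. Set
\begin{equation}
\hat z_v=\min\{z_v,1\},\quad p_v=\frac{\hat z_v}{\sqrt2},\quad \beta_{vw}=p_vp_w\le\frac12,\quad s_v=\lceil2z_v\rceil,\quad\gamma_v=\min\{2z_v,1\}.
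\end{equation}
It also has pivot probabilities $\sigma_{vu},\sigma_{uv}\ge0$ with $\sigma_{vu}+\sigma_{uv}=1$ for each edge.

For $0<\beta\le1/2$, let $\Col(s,\beta)$ be the following law on $\{0,1\}^s$. The Hamming weight is $\lfloor s\beta\rfloor$ or $\lceil s\beta\rceil$, with mean $s\beta$, and the vector is uniform given its weight. Each entry is then $\Bern(\beta)$. The vector contains a $1$ with probability $\min\{1,s\beta\}$, and it contains a $0$ with probability $\min\{1,s(1-\beta)\}\ge\min\{1,s\beta\}$.

A query to $v$ has a \emph{row part} and a \emph{block part}. Each is a possibly empty binary matrix with columns indexed by $\Nb(v)$. For each row $(a_w)$ of either part, the server returns $\bigoplus_wa_wW_{vw}$. Under the \emph{idle law} $P^0_v$ the two parts are independent and distributed as follows.
\begin{itemize}
\item With probability $p_v$, the row part is one row with independent entries $\Bern(p_w)$, $w\in\Nb(v)$. Otherwise it is empty.
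\item With probability $\gamma_v$, the block part has $s_v$ rows and independent columns $\Col(s_v,\beta_{vw})$, $w\in\Nb(v)$. Otherwise it is empty.
\end{itemize}

\subsection{Query Generation}
Let $\theta=uv$. All draws below use fresh randomness.

\smallskip
\noindent\textbf{Step 1 -- Pivot and coins.}
Choose $v$ as the pivot with probability $\sigma_{vu}$, and $u$ otherwise. We describe the case in which the pivot is $v$. Draw $C_w\sim\Bern(p_w)$ for each server $w\ne v$, and $C_v^w\sim\Bern(p_v)$ for each $w\in\Nb(v)$.

\smallskip
\noindent\textbf{Step 2 -- Queries for $w\ne v$.}
If $C_w=0$, the row part is empty. If $C_w=1$, it is the row with entry $C_y$ in each column $y\ne v$, and with entry $C_v^w$ in column $v$ if $v\in\Nb(w)$. The block part is drawn from the idle law.

\smallskip
\noindent\textbf{Step 3 -- Query for the pivot.}
The row part is drawn from the idle law. The block part is always present. To build it, set
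\begin{equation}
r_w=C_wC_v^w\oplus\mathbf1[w=u],\qquad w\in\Nb(v),
\end{equation}
and draw $J$ uniformly from $[s_v]$. For $w\ne u$, draw column $w$ from $\Col(s_v,\beta_{vw})$ conditioned on its $J$th entry being $r_w$. For column $u$, draw a vector from $\Col(s_v,\beta_{vu})$ conditioned on containing the symbol $r_u$, and then take a uniformly random rearrangement of it whose $J$th entry is $r_u$.

\begin{proposition}[Correctness]
The file $W_{uv}$ is the XOR of the answers to the row parts of all servers $w\ne v$ and the answer to row $J$ of the pivot's block.
\end{proposition}
\begin{proof}
A file $W_{wy}$ with $w,y\ne v$ has coefficient $C_wC_y$ at both of its servers, so it cancels. A file $W_{vw}$ has coefficient $C_wC_v^w$ at $w$ and $r_w$ at $v$. These differ exactly when $w=u$.
\end{proof}

\begin{proposition}[Query Laws]
\label{prop:laws}
Given $\theta=uv$ and pivot $v$, each server $w\ne v$ receives a query with law $P_w^0$. The pivot receives each query $q$ with probability at most $e^{\ell_{vu}}P_v^0(q)$, where
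\begin{equation}
\ell_{vu}=\log^+\frac1{z_v\hat z_v\hat z_u}.
\end{equation}
\end{proposition}
\begin{proof}
The first claim is immediate from Step 2.

For $w\ne u$, the bits $r_w$ are independent $\Bern(\beta_{vw})$ variables. They are also independent of $J$, $r_u$ and column $u$. Since $\Bern(\beta_{vw})$ is the law of any one entry of $\Col(s_v,\beta_{vw})$, the columns $w\ne u$ are independent with their unconditioned laws, and they are independent of column $u$.

Now condition on $r_u$ and on the weight of column $u$. As $J$ is uniform, the law of this column is invariant under permutations, and so it is uniform among the vectors of that weight. Given $r_u$, column $u$ therefore has the law $\Col(s_v,\beta_{vu})$ conditioned on containing $r_u$, an event of probability at least $\min\{1,s_v\beta_{vu}\}$.

Under $P_v^0$ the block is present with probability $\gamma_v$. The likelihood ratio is thus at most the reciprocal of
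\[
\gamma_v\min\{1,s_v\beta_{vu}\}\ge\min\{1,2z_v\beta_{vu}\}=e^{-\ell_{vu}}.\qedhere
\]
\end{proof}

\section{Completing the Proofs of Theorems \ref{thm:ach} and \ref{thm:conv}}
\label{sec:proofs}
Subsection~\ref{sub:ach} proves Theorem~\ref{thm:ach}. Subsections~\ref{sub:basic}--\ref{sub:conv} prove Theorem~\ref{thm:conv}, and Subsection~\ref{sub:total} proves Corollary~\ref{cor:total}.

\subsection{Rate and MI Leakage of the Scheme}
\label{sub:ach}
Let $(x,\alpha)$ be optimal in \eqref{eq:program}, and run the scheme with $z=4x$.

\smallskip
\noindent\textbf{Rate.}
An idle query to $w$ has $p_w+\gamma_ws_w\le5z_w$ rows on average. The pivot receives a further $(1-\gamma_v)s_v$ rows on average. This is at most $1$, because $s_v=1$ whenever $\gamma_v<1$. The expected download is at most $1+5\sum_vz_v=1+20\,\Gamma(\beps)$.

\smallskip
\noindent\textbf{Leakage.}
Let $P_{v|k}$ be the law of $Q_v$ given $\theta=k$. Proposition~\ref{prop:laws} and the convexity of relative entropy give
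\begin{equation}
\leak v\le\sum_{k\in\Ed}\pi_k\KL(P_{v|k}\|P_v^0)\le\sum_{u\in\Nb(v)}\pi_{uv}\,\sigma_{vu}\ell_{vu}.
\label{eq:leakbound}
\end{equation}
Write $\psi_{vu}=\psi(\alpha_{vu},m_{vu}(x))$. It suffices to choose the pivot probabilities of each edge so that
\begin{equation}
\sigma_{vu}\ell_{vu}\le3\psi_{vu}\quad\text{and}\quad\sigma_{uv}\ell_{uv}\le3\psi_{uv}.
\label{eq:round}
\end{equation}

Name the endpoints so that $z_u\le z_v$. If $z_uz_v\ge1$, then $\ell_{vu}=0$ and we take $\sigma_{vu}=1$. Otherwise put $a=-\frac12\log(z_uz_v)$ and $b=-\log z_u$, so that $0<a\le b$. Since $\hat z_u=z_u$ and $\hat z_v\ge e^{-a}$, we have $\ell_{vu}\le3a$ and $\ell_{uv}\le2b+a$. Hence \eqref{eq:round} can be met if
\[
M:=\frac{\psi_{vu}}a+\frac{3\psi_{uv}}{2b+a}\ge1 .
\]
Let $\phi(t)=t\log(4t)$. From $m_{vu}(x)=e^{-a}/4$ and $m_{uv}(x)=e^{-b}/4$ we obtain
\[
\psi_{vu}\ge a\alpha_{vu}+\phi(\alpha_{vu}),\qquad\psi_{uv}\ge b\alpha_{uv}+\phi(\alpha_{uv}).
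\]
As $\psi_{uv}\ge0$ and $2b+a\le3b$, it follows that $M\ge1+\phi(\alpha_{vu})/a+\phi(\alpha_{uv})/b$.

Now $\phi\ge-0.1$ on $[0,1]$, $\phi\ge0$ on $[1/4,1]$, and $\phi\ge0.8$ on $[3/4,1]$. So $M\ge1$ if $\alpha_{vu}\ge1/4$, and also if $\alpha_{vu}<1/4$ and $b\le4a$. In the remaining case $\psi_{uv}\ge3b/4$ and $2b+a\le9b/4$, so the second term of $M$ alone is at least $1$. This proves Theorem~\ref{thm:ach}.

\subsection{Three Inequalities for Arbitrary Protocols}
\label{sub:basic}
Fix any protocol. For a function of a query, let $\E$ denote its mean, and $\E_k$ its mean given $\theta=k$. Let $P_v$ be the marginal law of $Q_v$, and put $\Delta_{v,k}=\KL(P_{v|k}\|P_v)$. Then
\begin{equation}
\leak v=\sum_{k\in\Ed}\pi_k\Delta_{v,k}.
\label{eq:mi}
\end{equation}
Let $h_v(q)=\Hf(A_v\mid Q_v=q)$ and $f_v=\min\{1,h_v\}$, so that $D=\sum_v\E h_v$. For $u\in\Nb(v)$ and $T\subseteq\Nb(v)\setminus\{u\}$, define
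\begin{equation}
g_v^{u,T}(q)=\If\big(W_{uv};A_v\,\big|\,Q_v=q,\ \{W_{vw}:w\in\Nb(v)\setminus(T\cup\{u\})\}\big)\in[0,1].
\end{equation}
This is the information that the answer of $v$ gives about $W_{uv}$ when the files shared with $T$ act as noise. Since the files are independent, it is nonincreasing in $T$, and it is unchanged by conditioning on files that $v$ does not store.

The next two lemmas are query-by-query forms of the conditioning and chain-rule arguments used for strict privacy in \cite{sadeh,ge}.

\begin{lemma}[Decoding]
\label{lem:dec}
If the query tuple $q_\V$ has positive probability given $\theta=uv$, then for every $T\subseteq\Nb(v)\setminus\{u\}$,
\[
g_v^{u,T}(q_v)+f_u(q_u)+\sum_{w\in T}f_w(q_w)\ge1 .
\]
\end{lemma}
\begin{proof}
Condition on $\theta=uv$ and $Q_\V=q_\V$, which does not change the law of the files. Let $Z$ consist of all files except the $W_{vw}$ with $w\in T\cup\{u\}$. The answers from outside $T\cup\{u,v\}$ are functions of $Z$. By correctness,
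\[
1=\If(W_{uv};A_v,A_u,A_T\mid Z)\le g_v^{u,T}(q_v)+h_u(q_u)+\sum_{w\in T}h_w(q_w).
\]
All terms are nonnegative, so each may be truncated at $1$.
\end{proof}

\begin{lemma}[Packing]
\label{lem:pack}
For distinct $u_1,\dots,u_n\in\Nb(v)$ and every $q$, we have $\sum_{i=1}^ng_v^{u_i,\{u_{i+1},\dots,u_n\}}(q)\le h_v(q)$.
\end{lemma}
\begin{proof}
By the chain rule, the sum is the information between $A_v$ and $(W_{vu_1},\dots,W_{vu_n})$, given $Q_v=q$ and the other files.
\end{proof}

\begin{lemma}[Change of Measure]
\label{lem:dv}
(i) For every function $f$ of $Q_v$ with values in $[0,1]$ and every $t\ge0$,
\[
\Delta_{v,k}\ge t\,\E_kf-(e^t-1)\,\E f .
\]
(ii) If $m>0$ and $\Delta\ge t\alpha-(e^t-1)m$ for all $t\ge0$, then $\Delta\ge\psi(\alpha,em)$.
\end{lemma}
\begin{proof}
The Donsker--Varadhan inequality \cite{pw} states that $\Delta_{v,k}\ge\E_k[tf]-\log\E e^{tf}$. Part (i) follows from $e^{tf}\le1+(e^t-1)f$ and $\log(1+y)\le y$. For (ii), take $t=0$ if $\alpha\le em$, and $t=\log(\alpha/m)$ otherwise.
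\end{proof}

\subsection{Tests}
Lemmas~\ref{lem:dec} and~\ref{lem:dv} force a request for $W_{uv}$ to leak at $v$, at $u$, or inside $T$. We will choose $T$ so that the third option is no cheaper than the second. Its members will be servers where leakage costs at least as much as at $u$. It will also be random, with small inclusion probabilities, so that leaking to a few of its possible members is not enough.

Fix prices $\omega\in[0,\infty)^\V$, and order the servers by nondecreasing price, breaking ties arbitrarily. Put $D_v=\E h_v+D/(200N)$. Then $D_v>0$ and $\sum_vD_v=1.005\,D$.

\begin{definition}[Test]
Let $u\in\Nb(v)$, and let $j\ge0$ be an integer. A \emph{level-$j$ test} for $(v,u)$ is a random set $T$ of neighbors of $v$, all later than $u$ in the order, such that
\begin{equation}
\E g\le2^{-j}D_v,\qquad\sum_w\rho_wD_w\le2^{-j}D_v,\qquad\max_w\rho_w\le2^{-j/2}.
\label{eq:test}
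\end{equation}
Here $\rho_w=\Pr(w\in T)$, and $g(q)$ is the average of $g_v^{u,T}(q)$ over $T$.
\end{definition}
The empty set is always a level-$0$ test. At higher levels, few neighbors with small download lack a test.

\begin{lemma}[Few Exceptions]
\label{lem:few}
For $j\ge1$, let $Y_{v,j}$ be the set of $u\in\Nb(v)$ such that $D_u\le4^{-j}D_v$ and $(v,u)$ has no level-$j$ test. Then $|Y_{v,j}|<2^{3j/2}$.
\end{lemma}
\begin{proof}
Suppose that $Y=Y_{v,j}$ has at least $2^{3j/2}$ elements. Let $B$ be a uniformly random subset of $Y$ of size $n=2^j$. For $u\in B$, let $B_u$ be the set of elements of $B$ later than $u$. For $u\in Y$, let $T^{(u)}$ have the law of $B_u$ given $u\in B$, and let $g^{(u)}$ be the corresponding averaged function. Averaging Lemma~\ref{lem:pack} over $B$ and $Q_v$ gives
\[
\sum_{u\in Y}\frac n{|Y|}\,\E g^{(u)}\le D_v .
\]
So some $u\in Y$ has $\E g^{(u)}\le2^{-j}D_v$. The set $T^{(u)}$ has fewer than $n$ elements, all in $Y$, and hence $\sum_w\rho_wD_w\le n4^{-j}D_v=2^{-j}D_v$. Finally, $\rho_w\le(n-1)/(|Y|-1)\le n/|Y|\le2^{-j/2}$. Thus $T^{(u)}$ is a level-$j$ test for $(v,u)$, which contradicts $u\in Y$.
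\end{proof}

\subsection{The Converse}
\label{sub:conv}
\begin{proposition}[Priced Converse]
\label{prop:priced}
For every $\omega\in[0,\infty)^\V$ there are positive loads $x$ and shares $\alpha$ with $\sum_vx_v\le112D$ and $\sum_v\omega_vc_v(x,\alpha)\le\sum_v\omega_v\leak v$.
\end{proposition}
\begin{proof}
For each edge $k=uv$, name the endpoints so that $D_u\le D_v$, and call $u$ the light end. Let $j=j(k)$ be the largest integer such that $D_u\le4^{-j}D_v$ and $(v,u)$ has a level-$j$ test. It exists because $j=0$ qualifies and $D_u>0$. Put
\[
\tau_k=2^{-j}D_v,\qquad\eta_k=4^{-j}D_v\ge D_u .
\]

\textit{The loads.}
Let $y_u$ be the maximum of $D_u$ and of $\eta_k$ over all edges $k$ with light end $u$, and set $x=3e\,y$. By the maximality of $j(k)$, each edge satisfies $\eta_k<4D_u$ or $u\in Y_{v,j(k)+1}$. Lemma~\ref{lem:few} therefore gives
\[
\sum_uy_u\le4\sum_uD_u+\sum_v\sum_{j\ge0}2^{3(j+1)/2}\,4^{-j}D_v=(8+4\sqrt2)\sum_vD_v .
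\]
Hence $\sum_vx_v\le3e(8+4\sqrt2)(1.005)D<112D$. On each edge we have $y_v\ge D_v$ and $y_u\ge\eta_k$, so
\begin{equation}
m_{vu}(x)\ge3e\,\tau_k,\qquad m_{uv}(x)\ge3e\,\eta_k .
\label{eq:m}
\end{equation}

\textit{The shares.}
Fix $k=uv$ and a level-$j(k)$ test, with its $g$ and $\rho$. Set
\[
\alpha_{vu}=\min\{1,\ \E_kg+2\tau_k\},\qquad\alpha_{uv}=1-\alpha_{vu}.
\]

\textit{Leakage at $v$.}
Lemma~\ref{lem:dv}(i), the bound $\E g\le\tau_k$ and the inequality $t\le e^t-1$ give $\Delta_{v,k}\ge t\alpha_{vu}-3\tau_k(e^t-1)$ for all $t\ge0$. By Lemma~\ref{lem:dv}(ii) and \eqref{eq:m},
\begin{equation}
\Delta_{v,k}\ge\psi\big(\alpha_{vu},m_{vu}(x)\big).
\label{eq:heavy}
\end{equation}

\textit{Leakage at $u$ and in the test.}
Let $\Delta'=\Delta_{u,k}+\sum_{w:\rho_w>0}\Delta_{w,k}$. We claim that
\begin{equation}
\Delta'\ge\psi\big(\alpha_{uv},m_{uv}(x)\big).
\label{eq:light}
\end{equation}
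This is trivial if $\alpha_{uv}=0$, so assume that $\alpha_{uv}=1-\E_kg-2\tau_k>0$. Averaging Lemma~\ref{lem:dec} gives
\[
\E_kf_u+\sum_w\rho_w\E_kf_w\ge1-\E_kg=\alpha_{uv}+2\tau_k .
\]
Apply Lemma~\ref{lem:dv}(i) to $f_u$ with parameter $t$, and to each $f_w$ with parameter $\rho_wt$. Summing, we obtain
\begin{equation}
\Delta'\ge t(\alpha_{uv}+2\tau_k)-(e^t-1)D_u-\sum_w(e^{\rho_wt}-1)D_w .
\label{eq:sumdv}
\end{equation}
For $s\ge0$ we have $s^2/2\le s+s^3/6$, and so $e^s-1\le2s+2\sum_{i\ge3}s^i/i!$. Taking $s=\rho_wt$ yields
\[
e^{\rho_wt}-1\le2\rho_wt+2\rho_w^3(e^t-1).
\]
By \eqref{eq:test}, $\sum_w\rho_wD_w\le\tau_k$ and $\sum_w\rho_w^3D_w\le2^{-j}\tau_k=\eta_k$. Since also $D_u\le\eta_k$, \eqref{eq:sumdv} gives $\Delta'\ge t\alpha_{uv}-3\eta_k(e^t-1)$. Now Lemma~\ref{lem:dv}(ii) and \eqref{eq:m} prove \eqref{eq:light}.

\textit{Summing over the edges.}
The servers counted in $\Delta'$ differ from $v$, and each has price at least $\omega_u$. So \eqref{eq:heavy} and \eqref{eq:light} imply
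\[
\sum_{w\in\V}\omega_w\Delta_{w,k}\ge\omega_v\,\psi\big(\alpha_{vu},m_{vu}(x)\big)+\omega_u\,\psi\big(\alpha_{uv},m_{uv}(x)\big).
\]
Multiply by $\pi_k$, sum over $k$, and use \eqref{eq:mi}.
\end{proof}

The point $(x,\alpha)$ just constructed depends on $\omega$, and we remove this dependence by convexity. Let $\mathcal R$ be the set of vectors in $\mathbb R^\V$ that dominate $(c_v(x,\alpha))_{v\in\V}$ for some $(x,\alpha)$ with $\sum_vx_v\le112D$. These pairs form a compact convex set, and the $c_v$ are convex and lower semicontinuous. So $\mathcal R$ is closed and convex, and it is nonempty.

If $\beps\notin\mathcal R$, then some $\omega$ satisfies $\omega\cdot\beps<\inf_{c\in\mathcal R}\omega\cdot c$. Since $\mathcal R$ is closed under increasing coordinates, $\omega$ is nonnegative. This contradicts Proposition~\ref{prop:priced}. Hence $\beps\in\mathcal R$, which means that $\Gamma(\beps)\le112D$. This proves Theorem~\ref{thm:conv}.

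\subsection{Total Leakage}
\label{sub:total}
Both $m_{vu}(x)$ and $m_{uv}(x)$ are at most $\sqrt{x_ux_v}$, and a pair of shares has entropy at most $\log2$. The two $\psi$-terms of an edge therefore sum to at least $-\log(2\sqrt{x_ux_v})$. By Gibbs' inequality,
\begin{equation}
\sum_vc_v(x,\alpha)\ge-\sum_v\mu_v\log(2x_v)\ge H(\mu)-\log\Big(2\sum_vx_v\Big).
\label{eq:gibbs}
\end{equation}
Theorem~\ref{thm:conv} now gives the first claim of Corollary~\ref{cor:total}. For the second, take $x=X\mu$ and give the whole share of each edge to an endpoint of larger load. Then $\sum_vc_v=H(\mu)-\log X$, and Theorem~\ref{thm:ach} applies.

\section{Special Graphs}
\label{sec:special}
Throughout this section $\pi$ is uniform.

\subsection{Regular Graphs}
\begin{theorem}[Tradeoff for Regular Graphs]
\label{thm:reg}
Every regular graph on $N$ vertices, whatever its degree, has $\Gamma(\eps)=\frac N2e^{-N\eps}$. Consequently
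\begin{equation}
\frac N{224}\,e^{-N\eps}\le D^*(\eps)\le1+10N\,e^{-N\eps/3}.
\label{eq:reg}
\end{equation}
\end{theorem}
\begin{proof}
Here $H(\mu)=\log N$, so \eqref{eq:gibbs} gives $\Gamma(\eps)\ge\frac N2e^{-N\eps}$. Equality is attained by $x_v=\frac12e^{-N\eps}$ with all shares equal to $1/2$.
\end{proof}

We also use a simple \emph{decoy protocol}, based on dummy requests as in \cite{toledo}. Each server is asked for each of its files independently with probability $\beta$. In addition, a uniformly chosen endpoint of $\theta$ is asked for $W_\theta$. The likelihood ratio at that endpoint is at most $1/\beta$. Arguing as in \eqref{eq:leakbound}, on a regular graph we get
\begin{equation}
D\le1+2K\beta,\qquad\leak v\le\frac1N\log\frac1\beta .
\label{eq:decoy}
\end{equation}

\subsection{Complete Graphs}
Let $\eps^*(D)$ be the infimum of $\max_v\leak v$ over all protocols on $K_N$ with download at most $D$. The next theorem shows a change of regime at $D=\sqrt N$. To first order in the leakage, and for $2\le D=o(N)$, the decoy protocol is optimal below this point and the pivot scheme is optimal above it.

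\begin{theorem}[Tradeoff for $K_N$]
\label{thm:kn}
Let $2\le D\le N/2$ and $\Lambda=\min\{\log(N^2/D),\,3\log(N/D)\}$. Then
\begin{equation}
\Lambda-2\log\Lambda-12\;\le\;N\eps^*(D)\;\le\;\Lambda+9 .
\end{equation}
\end{theorem}
\begin{proof}
\textit{Upper bound.}
Taking $\beta=(D-1)/(2K)$ in \eqref{eq:decoy} gives $N\eps^*\le\log(2N^2/D)$. Theorems~\ref{thm:ach} and~\ref{thm:reg} give $N\eps^*\le3\log\frac{10N}{D-1}\le3\log\frac ND+9$.

\textit{Lower bound.}
Fix a protocol with download at most $D$, and let $\Sigma=\sum_v\leak v$. We prove the lower bound for $\Sigma$. Since $\Lambda>1$, there is nothing to prove unless $\Lambda>12$ and $\Sigma\le\Lambda$. In that case $N>400$. Put
\[
\delta=\frac DN,\qquad s=\Big\lfloor\frac1{\Lambda\delta}\Big\rfloor,\qquad n=\Big\lfloor\frac{\min\{\delta^{-2},N\}}{\Lambda^2}\Big\rfloor .
\]
Then $2+2n+s\le N$. Choose uniformly at random two vertices $u,v$ and sets $T_u,T_v,S$ of sizes $n,n,s$, all disjoint. Let $T=T_u\cup T_v$, and write $\langle\cdot\rangle$ for the average over this choice.

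We first extend Lemma~\ref{lem:dec} to a second layer of servers. For every query tuple that has positive probability given $\theta=uv$,
\begin{equation}
1\le g_v^{u,T_v}+g_u^{v,T_u}+\underbrace{\sum_{w\in T_v}g_w^{v,S}+\sum_{w\in T_u}g_w^{u,S}}_{=:\,G}+\sum_{y\in S}h_y ,
\label{eq:two}
\end{equation}
where each function is evaluated at the query of its server.

To see this, let $X$ consist of $W_{uv}$, the files between $v$ and $T_v$, and the files between $u$ and $T_u$. Let $Z$ consist of all files that are neither in $X$ nor between $T$ and $S$. The answers from outside $\{u,v\}\cup T\cup S$ are functions of $Z$, and $(W_{uv},A_u,A_v)$ is a function of $(X,Z)$. Correctness and the chain rule give
\[
1\le\If(W_{uv};A_u,A_v\mid Z)+\If(X;A_T\mid Z)+\Hf(A_S).
\]
The answers $A_u,A_v$ are independent given $(W_{uv},Z)$, and the answers $A_w$, $w\in T$, are independent given $(X,Z)$. So each mutual information is at most the sum of its single-answer terms. Each $w\in T$ stores exactly one file of $X$, and these terms are those of \eqref{eq:two}.

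By Lemma~\ref{lem:pack} and monotonicity, $\sum_{a\in B}g_w^{a,B\setminus\{a\}}\le h_w$ for every $B\subseteq\Nb(w)$. The average of $\E h_w$ over $w$ is at most $\delta$. Therefore
\begin{equation}
\big\langle\E[g_v^{u,T_v}+g_u^{v,T_u}]\big\rangle\le\frac{2\delta}{n+1},\qquad\langle\E G\rangle\le\frac{2n\delta}{s+1}\le\frac2\Lambda .
\label{eq:means}
\end{equation}
Given $u$ and $v$, every other server lies in $S$ with probability $s/(N-2)$ and in $T$ with probability $2n/(N-2)$. Since $uv$ is a uniform edge,
\[
\Big\langle\sum_{y\in S}\E_{uv}h_y\Big\rangle\le\frac{sD}{N-2}\le\frac2\Lambda,\qquad
\Big\langle\sum_{w\in T}\Delta_{w,uv}\Big\rangle\le\frac{2n\Sigma}{N-2}\le\frac4\Lambda .
\]
Applying Lemma~\ref{lem:dv}(i) with $t=1$ to each term of $G$ gives $\langle\E_{uv}G\rangle\le4/\Lambda+2(e-1)/\Lambda\le8/\Lambda$. Thus \eqref{eq:two} implies
\[
\big\langle\E_{uv}[g_v^{u,T_v}+g_u^{v,T_u}]\big\rangle\ge1-\frac{10}\Lambda .
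\]
Finally, apply Lemma~\ref{lem:dv}(i) at $u$ and at $v$ with $t=\log\frac{n+1}\delta\ge\Lambda-2\log\Lambda$. By \eqref{eq:means},
\[
\Sigma\ge\langle\Delta_{u,uv}+\Delta_{v,uv}\rangle\ge\Big(1-\frac{10}\Lambda\Big)(\Lambda-2\log\Lambda)-2\ge\Lambda-2\log\Lambda-12.\qedhere
\]
\end{proof}

\begin{corollary}[Sharpness]
\label{cor:sharp}
(i) If $0<\kappa<3$, there is no constant $C$ such that $D^*(\eps)\le C(1+\Gamma(\eps/\kappa))$ for all complete graphs and all $\eps$.

(ii) If $0<\kappa<1$, there is no constant $c>0$ such that $D^*(\eps)\ge c\,\Gamma(\kappa\eps)$ for all cycles and all $\eps$.
\end{corollary}
\begin{proof}
For (i), take $N\eps=\frac\kappa2\log N$, so that $\Gamma(\eps/\kappa)=\sqrt N/2$. By Theorem~\ref{thm:kn}, a download of $O(\sqrt N)$ requires $N\eps\ge(\frac32-o(1))\log N$. For (ii), take $N\eps=\log(2N)$. Then \eqref{eq:decoy} gives $D^*(\eps)\le2$, while $\Gamma(\kappa\eps)=\frac N2(2N)^{-\kappa}$ is unbounded.
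\end{proof}

\begin{remark}
Consider the protocol of \cite{vidya} on $K_N$, with or without its cyclic shift, in which each coin is $0$ with probability $p$. The download formula in \cite[Theorem 3]{vidya} gives $D\ge\frac N2(1-p^{N/2})$. So if $D\le N/4$, then $1-p=O(D/N^2)$, and each query coefficient equals $1$ with probability at most $1-p+1/K=O(D/N^2)$. One of the two coefficients of $W_\theta$ is always $1$. By Lemma~\ref{lem:dv}, the total leakage is at least $\log(N^2/D)-O(1)$. At $\eps=(\log N)/N$, that protocol therefore needs $D=\Omega(N)$. The pivot scheme needs at most $1+10N^{2/3}$, and Theorem~\ref{thm:kn} shows that the exponent $2/3$ is optimal.
\end{remark}

\subsection{Complete Bipartite Graphs}
Consider $K_{N_1,N_2}$ with $N_1\ge N_2$, and give budget $\eps_i$ to each of the $N_i$ servers on side $i$.

\begin{theorem}[Tradeoff for $K_{N_1,N_2}$]
Define
\begin{equation}
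F(\beps)=\min_{0\le a\le1}\max\Big\{N_1\,a\,e^{-N_1\eps_1/a},\ \sqrt{N_1N_2}\,(1-a)\,e^{-N_2\eps_2/(1-a)}\Big\},
\end{equation}
where the first term is $0$ at $a=0$ and the second is $0$ at $a=1$. Then $F(\beps)/112\le D^*(\beps)\le1+40F(\beps/3)$.
\end{theorem}
\begin{proof}
By \eqref{eq:main}, it suffices to show that $F\le\Gamma\le2F$. By symmetry and convexity, we may take a common load $x_i$ on side $i$ and a common share $a$ for side $1$. Write $m_i=\min\{x_i,\sqrt{x_1x_2}\}$. The constraints of \eqref{eq:program} become
\[
m_1\ge a\,e^{-N_1\eps_1/a},\qquad m_2\ge(1-a)\,e^{-N_2\eps_2/(1-a)}.
\]
The objective $N_1x_1+N_2x_2$ is at least $N_1m_1$ and at least $\sqrt{N_1N_2}\,m_2$, so $\Gamma\ge F$. The choice $x_i=F/N_i$ has $m_1=F/N_1$ and $m_2=F/\sqrt{N_1N_2}$. It is feasible with the minimizing $a$, and its objective is $2F$.
\end{proof}

\begin{remark}
As in \cite{vidya}, side $1$ can be kept strictly private. Taking $a=0$ gives $D\le1+40\sqrt{N_1N_2}\,e^{-N_2\eps_2/3}$. At $\eps_2=0$ this matches the order $\sqrt{N_1N_2}$ of the known converse (see \cite[Theorem 1.7]{ge}), whereas the protocol of \cite{vidya} downloads at least $N_1/2$ bits.
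\end{remark}

\section{Conclusion}
\label{sec:conclusion}
One convex program describes the tradeoff between download and per-server MI leakage on every simple graph, up to a constant factor in the download and a factor $3$ in the leakage. Within these factors, nothing is gained from long files, from nonlinear answers, or from letting the request affect the query law of a server that does not store the file. Our download constants are too large to be informative on small graphs, and we do not obtain exact capacities. The results also leave open the corresponding questions for maximal leakage, for colluding servers, and for multigraph and hypergraph storage.

\end{document}
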